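\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cN{\mathcal N}
\def\cP{\mathcal P}\def\cZ{\mathcal Z}
\def\E{\mathbf E}\def\Reals{\mathbb R}
\def\comp{\mathfrak C}\def\1{\mathbf 1}
\def\ve{\varepsilon}\def\bR{\bar R}
\def\wh#1{\widehat{#1}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Minimax statistical learning with Wasserstein distances:\\
sharp rates for unbounded losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Raginsky bounded the excess worst-case risk of empirical risk minimization over a $p$-Wasserstein ball, for bounded losses on a bounded space under a smoothness condition. We remove all three restrictions and weaken their entropy condition. For nonnegative losses with finite worst-case risk on any Polish space, and data with $s>p$ moments, the same procedure has excess risk of order $n^{-\min\{1/2,\,1/p-1/s\}}$ whenever a weighted entropy integral is finite. No selection rule does better, even for two hypotheses on the real line. In particular, the root-$n$ rate fails for $p>2$ even if the data are bounded. We also determine the minimax exponent for every polynomial entropy and every order of growth up to $p$. For bounded losses, our bound implies those of Lee and Raginsky up to a factor depending only on $p$.
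\end{abstract}

\section{Introduction}

Let $\cF$ be a class of nonnegative loss functions, or \emph{hypotheses}, on a metric space $\cZ$, and let $P_n$ be the empirical distribution of $n$ independent draws $Z_1,\dots,Z_n$ from an unknown law $P$. A learner who expects the test distribution to drift away from $P$ may judge a hypothesis by its \emph{local worst-case risk}
\[
R_{\varrho,p}(P,f):=\sup_{Q:\,W_p(P,Q)\le\varrho}\E_Q[f(Z)],
\]
where $W_p$ is the $p$-Wasserstein distance. The benchmark is the \emph{local minimax risk} $R^*_{\varrho,p}(P,\cF):=\inf_{f\in\cF}R_{\varrho,p}(P,f)$, and the natural procedure is local minimax empirical risk minimization (ERM):
\begin{equation}\label{eq:erm}
\wh f\in\operatorname*{arg\,min}_{f\in\cF}R_{\varrho,p}(P_n,f).
\end{equation}
Lee and Raginsky \cite[Theorem 2]{LR} proved that if $\cZ$ is bounded and all hypotheses are $L$-Lipschitz with values in $[0,M]$, then with probability at least $1-\delta$
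\begin{equation}\label{eq:LR}
R_{\varrho,p}(P,\wh f)-R^*_{\varrho,p}(P,\cF)\le\frac{48\comp(\cF)}{\sqrt n}+\frac{48L\,\mathsf{diam}(\cZ)^p}{\sqrt n\,\varrho^{p-1}}+3M\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{equation}
Here $\comp(\cF)$ is the entropy integral in the uniform norm. Their Theorem 3 trades the Lipschitz condition for a growth condition on one hypothesis, with a different middle term. Both theorems exclude the most common models, such as least squares on $\Reals^d$. Boundedness of the data does not help, because the adversary may carry a little mass very far, to points where the loss is very large.

Later work has relaxed these conditions in several ways. Birrell and Shen \cite{BS} obtain radius-free excess risk bounds for a wide family of transport costs, for bounded Lipschitz losses. An and Gao \cite{AG} treat Lipschitz and piecewise smooth losses when $P$ obeys a transportation-information inequality. Liu et al.\ \cite{LJWH} allow unbounded regression losses for norm-constrained networks, with error terms governed by the radius. A parallel line of work \cite{Gao,WLM,AIM,LM} asks when $R_{\varrho,p}(P_n,f)$ dominates the ordinary risk, and relies on compactness, smoothness or affine structure. For general unbounded losses one can pass through $W_p(P_n,P)$ and the estimates of Fournier and Guillin \cite{FG}, but the resulting rate in $\Reals^d$ is no better than $n^{-1/\max\{d,2p\}}$. We are not aware of a dimension-free bound at a fixed radius in this generality.

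In this work we prove such a bound and show that it is optimal. The main observation is that \emph{a finite worst-case risk already forces extra integrability}. Near the optimal multiplier, the integrand in the dual formula for $R_{\varrho,p}(P,f)$ has a moment of order $1/(1-\gamma)$, whatever $f$ is. Here $\gamma=1/p-1/s$, and $s$ is the number of moments of the data. The exponent $\gamma$ also appears in the tail term of \cite{FG}. We show that this term is a real obstacle to learning, while the dimension of $\cZ$ plays no role.

Section~\ref{sec:setting} introduces the assumptions and an example that explains the exponent. Section~\ref{sec:ERM} gives a uniform generalization bound (Theorem~\ref{thm:gen}), the excess risk bound that extends \eqref{eq:LR} (Theorem~\ref{thm:main}), and examples. Section~\ref{sec:lower} gives matching lower bounds (Theorems~\ref{thm:two} and~\ref{thm:lower}). The proofs are in the appendices.

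\section{Local minimax risk with unbounded losses}\label{sec:setting}

Let $(\cZ,d)$ be a Polish space, $p\in[1,\infty)$ and $\varrho>0$. Fix $z_0\in\cZ$ and write $|z|:=d(z,z_0)$. On the set $\cP_p(\cZ)$ of Borel laws with $\E|Z|^p<\infty$, the distance $W_p(P,Q)$ is the infimum of $(\E\,d^p(Z,Z'))^{1/p}$ over couplings of $P$ and $Q$. Hypotheses are upper semicontinuous functions $f:\cZ\to[0,\infty)$. As in \cite{LR}, we assume that the minimum in \eqref{eq:erm} is attained. For an approximate minimizer, the optimization error is added to the bound of Theorem~\ref{thm:main}.

\subsection{Weighted norms vs.\ the uniform norm}

\begin{assumption}\label{as:P}
$(\E_P|Z|^s)^{1/s}\le\sigma<\infty$ for some $s\in[p,\infty]$. For $s=\infty$ this means $|Z|\le\sigma$ almost surely.
\end{assumption}

Differences of unbounded losses are rarely bounded, so we measure them with a weight. For $k\in[0,p]$, put
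\[
K:=1+\frac\sigma\varrho,\qquad w(z):=\Big(1+\frac{|z|}{\varrho+\sigma}\Big)^p,\qquad \|g\|_{(k)}:=\sup_{z\in\cZ}\frac{|g(z)|}{w(z)^{k/p}},
\]
\[
\comp_k(\cF):=\int_0^\infty\sqrt{\log\cN(\cF,\|\cdot\|_{(k)},u)}\,\mathrm du .
\]
Covering numbers $\cN$ refer to closed balls centered in $\cF$. Thus $\comp_0=\comp$, and $\comp_k$ is nonincreasing in $k$. These norms are intrinsic to the problem.

\begin{proposition}\label{prop:norm}
For $k\in(0,p]$ and every Borel function $g$,
\[
K^{-k}\|g\|_{(k)}\le\sup_{Q:\,W_p(P,Q)\le\varrho}\|g\|_{L^{p/k}(Q)}\le2^k\|g\|_{(k)}.
\]
\end{proposition}

So $k=p/2$ corresponds to the $L^2$ distance, uniformly over the ambiguity set, and $k=p$ to the $L^1$ distance.

\begin{assumption}\label{as:F}
$\cF$ has finite diameter in $\|\cdot\|_{(k)}$, and $R_{\varrho,p}(P,f)\le V$ for all $f\in\cF$, where $0<V<\infty$.
\end{assumption}

By Proposition~\ref{prop:norm}, one may take for $V$ the local minimax risk plus $2^k$ times the diameter. The second condition therefore only asks that the benchmark be finite.

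\subsection{An illustrative example: a head start for the adversary}

Let $\cZ=\Reals$, $z_0=0$ and $f(z)=|z|^p$. Minkowski's inequality, with equality for a dilation (or a shift, if $Z=0$), gives $R_{\varrho,p}(P,f)=(\|Z\|_{L^p(P)}+\varrho)^p$. Let $P$ put mass $1/n$ at $\sigma n^{1/s}$ and the rest at $0$. For $n\ge2$, the sample misses the small atom with probability at least $1/4$, and then
\[
\frac{R_{\varrho,p}(P,f)}{R_{\varrho,p}(P_n,f)}=\Big(1+\frac\sigma\varrho\,n^{-(1/p-1/s)}\Big)^p .
\]
When $s=\infty$, the ordinary empirical risk is off by only $\sigma^p/n$, yet the worst-case risk is off by order $n^{-1/p}$. The adversary spends the whole budget on the unseen atom, moving it a distance $\varrho n^{1/p}$, and profits from a head start of $\sigma$. We will see that, up to the usual $n^{-1/2}$ fluctuation, no loss on any Polish space behaves worse.

\section{Guarantees for empirical risk minimization}\label{sec:ERM}

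We use the following duality theorem \cite{GK,BM,ZYG}.

\begin{proposition}\label{prop:dual}
For every upper semicontinuous $f:\cZ\to[0,\infty)$ and $Q\in\cP_p(\cZ)$,
\[
R_{\varrho,p}(Q,f)=\inf_{\lambda>0}\big\{\lambda\varrho^p+\E_Q[\varphi_{\lambda,f}(Z)]\big\},\qquad
\varphi_{\lambda,f}(z):=\sup_{z'\in\cZ}\{f(z')-\lambda d^p(z,z')\},
\]
where both sides may be infinite.
\end{proposition}

Assumptions~\ref{as:P} and~\ref{as:F} are in force throughout this section, unless stated otherwise. The results involve an exponent $\gamma$ and a scale $S$, which may be chosen in either of two ways:
\begin{itemize}
\item[(U)] if $s>p$, take $\gamma:=1/p-1/s$ and $S:=KV$;
\item[(B)] if all $f\in\cF$ take values in $[0,M]$, take $\gamma:=1$ and $S:=V:=M$.
\end{itemize}
Case (U) is our subject. Case (B) is included to show that nothing is lost relative to \cite{LR}. We write $\bar\gamma:=\min\{\gamma,1/2\}$, and $C_p$ denotes constants that depend only on $p$.

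\subsection{Integrability of the dual function}

Let $\kappa_f$ be the infimum of those $\lambda>0$ for which $\varphi_{\lambda,f}$ is finite somewhere; it plays the role of the growth rate in \cite{GK}. For $\lambda>\kappa_f$, the function $\varphi_{\lambda,f}$ is finite everywhere, and it is convex and nonincreasing in $\lambda$. Let
\[
c_{\lambda,f}(z):=-\partial_\lambda^+\varphi_{\lambda,f}(z)\in[0,\infty)
\]
be its negative right derivative. This is the transport cost that the adversary spends on $z$ at price $\lambda$. In the next lemma, distances are measured in units of $\varrho$.

\begin{lemma}\label{lm:moment}
Let $\varrho=1$, $f\in\cF$, $\kappa_f<\lambda\le2V$ and $0<\eta\le V$. Suppose that $\E_P\min\{c_{\lambda,f},B\}\le A$, where $A\ge1$ and $B\in[4A,\infty]$. Then, with $C_A$ depending only on $A$ and $p$:
\begin{enumerate}
\item[(i)] if $B=\infty$, then $\|\varphi_{\lambda,f}\|_{L^{1/(1-\gamma)}(P)}\le C_AS$;
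\item[(ii)] if $SB^{-\gamma}\le\eta$, then $\E_P[c_{\lambda+\eta,f}]\le C_A$;
\item[(iii)] $\varphi_{\lambda+\eta,f}(z)\le C_A\big[V+\eta\,\big(V(|z|+4\sigma)/\eta\big)^p\big]$ for all $z$.
\end{enumerate}
\end{lemma}

Part (i) replaces the bound $M$ on the losses. Part (ii) says that a small increase in price stops the adversary from spending heavily on rare points.

\subsection{Uniform bound on generalization error}

Fix $\delta\in(0,1)$ and put $t:=\log(5/\delta)$ and $a:=\min\{1/2,\,1-k/p\}$. Let $\vartheta:=0$ if $\gamma\le1/2$, and $\vartheta:=(\gamma-\frac12)/(\gamma-a)$ otherwise. Then $\vartheta\in[0,1]$ and $\vartheta a+(1-\vartheta)\gamma=\bar\gamma$. For $j\ge0$, define
\[
q_j:=\frac{2^jt}n,\qquad e_j:=\inf\{u>0:\log\cN(\cF,\|\cdot\|_{(k)},u)\le nq_j\},\qquad x_j:=e_jq_j^a,\qquad y_j:=Sq_j^\gamma .
\]
Our rate is
\begin{equation}\label{eq:rate}
\ve_n:=S\Big(\frac tn\Big)^{\bar\gamma}+\sum_{j:\,q_j\le1}\min\{x_j,\ x_j^\vartheta y_j^{1-\vartheta}\},
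\end{equation}
with $0^0=1$. Explicit forms are given below.

\begin{theorem}\label{thm:gen}
In either case, (U) or (B), with probability at least $1-\delta$,
\[
R_{\varrho,p}(P,f)\le R_{\varrho,p}(P_n,f)+C_p\,\ve_n\qquad\text{for all }f\in\cF .
\]
\end{theorem}

\begin{remark}
The proof in \cite{LR} confines the multiplier to an interval and covers the functions $\varphi_{\lambda,f}$ in the uniform norm. Here the danger is a multiplier that is too small: the empirical optimum may be a price at which the population cost is enormous. We first show that raising the empirical multiplier by $O(\ve_n)$ makes the population cost bounded, simultaneously for all $f$. This step compares level sets, in the spirit of Mendelson's small-ball method \cite{Men}. We then use a one-sided form of bracketing \cite{Oss,VW}, in which every increment is nonnegative and the lower-tail inequality for nonnegative variables \cite{Mau} applies.
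\end{remark}

\subsection{Excess risk bound without boundedness or smoothness}

\begin{theorem}\label{thm:main}
In case (U), with probability at least $1-\delta$,
\[
R_{\varrho,p}(P,\wh f)-R^*_{\varrho,p}(P,\cF)\le C_p\,(t/\delta)^{1/s}\,\ve_n .
\]
In particular, for $k=p/2$,
\begin{equation}\label{eq:main}
R_{\varrho,p}(P,\wh f)-R^*_{\varrho,p}(P,\cF)\le C_p\Big(\frac t\delta\Big)^{1/s}\bigg[\frac{\comp_{p/2}(\cF)}{\sqrt n}+V\Big(1+\frac\sigma\varrho\Big)\Big(\frac tn\Big)^{\min\{\frac12,\,\frac1p-\frac1s\}}\bigg].
\end{equation}
In case (B) the factor $(t/\delta)^{1/s}$ can be omitted, and the bound for $k=p/2$ is
\begin{equation}\label{eq:bounded}
C_p\,\frac{\comp_{p/2}(\cF)+M\sqrt t}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{remark}
Since $\comp_{p/2}\le\comp$, the bound \eqref{eq:bounded} implies Theorems 2 and 3 of \cite{LR}, up to a factor $C_p$ that we have not made explicit. By \eqref{eq:main}, their root-$n$ rate survives for arbitrary unbounded losses when $1/p-1/s\ge1/2$. This covers $p=1$ with finite variance and $p=2$ with bounded data. For bounded data the dependence on $\delta$ is logarithmic, although neither the space nor the losses are bounded.
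\end{remark}

\subsection{Example bounds}

All three examples concern case (U). For a finite class, the guarantee is multiplicative and Assumption~\ref{as:F} is not needed.

\begin{corollary}\label{co:finite}
Let $\cF$ be any finite class with $0<R^*_{\varrho,p}(P,\cF)<\infty$, and put $\zeta:=K(t/\delta)^{1/s}\big((t+\log|\cF|)/n\big)^{\bar\gamma}$. If $\zeta\le1/C_p$, then with probability at least $1-2\delta$,
\[
R_{\varrho,p}(P,\wh f)\le(1+C_p\zeta)\,R^*_{\varrho,p}(P,\cF).
\]
\end{corollary}

Next, consider regression on the Euclidean space $\cZ=\Reals^m\times\Reals$, with $z_0=0$ and $f_\theta(x,y)=|y-h_\theta(x)|^p$. Let $\theta$ range over the unit ball of $\Reals^N$, and suppose that each $h_\theta$ is continuous, with
\[
|h_\theta(x)|\le L(1+\|x\|),\qquad|h_\theta(x)-h_{\theta'}(x)|\le L\|\theta-\theta'\|(1+\|x\|).
\]
Linear predictors and ReLU networks with bounded weights are of this form. Their uniform entropy integral is in general infinite.

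\begin{corollary}\label{co:nn}
For $n\ge2$, with probability at least $1-\delta$, the excess risk of $\wh f$ is at most $C'\sqrt{N/n}$ if $\gamma>1/2$, and at most $C'(N\log n/n)^\gamma$ if $\gamma\le1/2$. The constant $C'$ depends only on $p,s,L,\sigma,\varrho,\delta$.
\end{corollary}

Finally, consider nonparametric classes with
\begin{equation}\label{eq:poly}
\log\cN(\cF,\|\cdot\|_{(k)},u)\le(D/u)^\alpha\qquad\text{for all }u>0,
\end{equation}
where $\alpha>0$, and define
\begin{equation}\label{eq:beta}
\beta:=\min\Big\{\frac12,\ \frac1\alpha,\ \frac\gamma{1+\alpha(\gamma-a)_+}\Big\}.
\end{equation}

\begin{corollary}\label{co:poly}
Under \eqref{eq:poly}, with probability at least $1-\delta$, the excess risk of $\wh f$ is at most $C'n^{-\beta}$, where $C'$ depends only on $p,s,k,\alpha,D,K,V,\delta$. If the third number in \eqref{eq:beta} equals one of the other two, the bound is to be multiplied by $\log(2n)$.
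\end{corollary}

For instance, for bounded data and $k=p$, the exponent is $1/\max\{2,\,p+\alpha\}$.

\section{Lower bounds}\label{sec:lower}

A \emph{rule} is a possibly randomized map from samples to $\cF$. Its excess risk is defined as for $\wh f$. The second term of \eqref{eq:main} is already necessary for two hypotheses at bounded uniform distance.

\begin{theorem}\label{thm:two}
Let $\cZ=\Reals$, $z_0=0$, $\varrho=1$, $s\in[p,\infty]$, $\sigma\ge1$ and $n\ge1$. There are hypotheses $f_0,f_1$ with $\|f_0-f_1\|_\infty\le2^p$ and $f_1(z)\le|z|^p$, and two laws satisfying Assumptions~\ref{as:P} and~\ref{as:F} with $V=2^{p+1}$, with the following property. Under one of the two laws, any given rule has excess risk at least
\[
\tfrac18\min\big\{1,\ \sigma n^{-(1/p-1/s)}\big\}
\]
with probability at least $1/4$.
\end{theorem}

The hypothesis $f_1$ satisfies the growth condition of \cite[Theorem 3]{LR}, so the root-$n$ rate in that theorem does depend on boundedness. Rescaling the metric shows that the factor $\sigma/\varrho$ in \eqref{eq:main} is sharp when $\gamma\le1/2$. The case $s=p$ shows that no uniform rate holds under a $p$th moment alone.

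\begin{theorem}\label{thm:lower}
Let $\varrho=\sigma=1$, $s\in(p,\infty]$, $\gamma=1/p-1/s$, $k\in[0,p]$, $\alpha>0$ and $n\ge1$. There are a Euclidean space, a class satisfying \eqref{eq:poly} with $D=2^p$, and finitely many laws satisfying Assumptions~\ref{as:P} and~\ref{as:F} with $V=2^{p+1}$, with the following property. Under one of these laws, any given rule has excess risk at least $n^{-\beta}/64$ with probability at least $1/8$.
\end{theorem}

\begin{remark}
Local minimax ERM is therefore minimax optimal over problems with given parameters, except possibly for one logarithm in the boundary cases of Corollary~\ref{co:poly}. The weight in \eqref{eq:main} cannot be improved either. If $k>p/2$ and $\gamma\ge1/2$, then $\beta<1/2$ for $\alpha$ slightly below $2$, although $\comp_k(\cF)$ is bounded.
\end{remark}

\begin{remark}
Let $p\ge2$, $\varrho=1$, $\comp(\cF)<\infty$ and $\E_Pe^{|Z|^2}\le3$. Then Assumption~\ref{as:P} holds with $s=2p+\log n$ and $\sigma=O(\sqrt s)$. Since $C_p$ does not depend on $s$, \eqref{eq:main} gives the rate $n^{-1/p}\sqrt{\log n}$. Taking $\ell=\sqrt{\log(2n)}$ in the proof of Theorem~\ref{thm:two} gives a matching lower bound for large $n$. For $W_2$ and sub-Gaussian data, the minimax rate is thus $\sqrt{\log n/n}$.
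\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AG} Y. An and R. Gao. Generalization bounds for (Wasserstein) robust optimization. \emph{NeurIPS}, 2021.
\bibitem{AIM} W. Azizian, F. Iutzeler, and J. Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. \emph{NeurIPS}, 2023.
\bibitem{BS} J. Birrell and X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.
\bibitem{BM} J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.}, 44, 2019.
\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem{Gao} R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. \emph{Oper. Res.}, 71, 2023.
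\bibitem{GK} R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Math. Oper. Res.}, 48, 2023.
\bibitem{LM} T. Le and J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981, 2024.
\bibitem{LR} J. Lee and M. Raginsky. Minimax statistical learning with Wasserstein distances. \emph{NeurIPS}, 2018.
\bibitem{LJWH} C. Liu, Y. Jiao, J. Wang, and J. Huang. Wasserstein distributionally robust nonparametric regression. arXiv:2505.07967, 2025.
\bibitem{Mau} A. Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.}, 4, 2003.
\bibitem{Men} S. Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.
\bibitem{Oss} M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.}, 15, 1987.
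\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{WLM} Q. Wu, J. Y.-M. Li, and T. Mao. On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716, 2022.
\bibitem{ZYG} L. Zhang, J. Yang, and R. Gao. A short and general duality proof for Wasserstein distributionally robust optimization. \emph{Oper. Res.}, 2025.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:setting}}

\subsection{Proof of Proposition~\ref{prop:norm}}
If $W_p(P,Q)\le\varrho$, then $(\E_Q|Z|^p)^{1/p}\le\sigma+\varrho$. Hence $\E_Qw\le2^p$, which gives the upper bound. For the lower bound, fix $z$ and put $\pi:=1/(K^pw(z))=(\varrho/(\varrho+\sigma+|z|))^p$. The law $Q=(1-\pi)P+\pi\delta_z$ satisfies $W_p^p(P,Q)\le\pi(\sigma+|z|)^p\le\varrho^p$ and $\|g\|_{L^{p/k}(Q)}\ge\pi^{k/p}|g(z)|$. \qed

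\section{Proofs for Section~\ref{sec:ERM}}

\subsection{Conventions and elementary facts}

Dividing the metric, $\sigma$ and $\varrho$ by $\varrho$ changes neither the risks nor $K$ and $w$. We therefore take $\varrho=1$. Write $\bR(Q,f):=R_{1,p}(Q,f)$, $Qg:=\E_Qg$, $\ve:=\ve_n$, and $\|\cdot\|_m$ for the norm of $L^m(P)$. Put $r:=1/(1-\gamma)\in(1,\infty]$ and $\bar r:=1/(1-\bar\gamma)=\min\{r,2\}$. Constants $C$ depend only on $p$. We have
\begin{equation}\label{eq:w}
Pw\le2^p,\qquad w(z')\le2^{p-1}\big(w(z)+d^p(z,z')\big),\qquad|g|\le\|g\|_{(k)}\,w^{1-a}.
\end{equation}

The function $\varphi_{\lambda,f}\ge f\ge0$ is lower semicontinuous, hence Borel. By its definition,
\begin{equation}\label{eq:growth}
f(z')\le\varphi_{\mu,f}(z_1)+\mu\,d^p(z_1,z')\qquad\text{for all }z_1,z'\in\cZ,\ \mu>0 .
\end{equation}
With the triangle inequality, this shows that $\varphi_{\lambda,f}$ is finite everywhere when $\lambda>\kappa_f$. By convexity, $c_{\lambda,f}$ is nonincreasing in $\lambda$, and
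\begin{equation}\label{eq:tangent}
\varphi_{\mu,f}\ge\varphi_{\lambda,f}+(\lambda-\mu)\,c_{\lambda,f}\qquad(\lambda>\kappa_f,\ \mu>0).
\end{equation}

Fix $\lambda>\kappa_f$ and $z$. For $\xi>0$, let $z_\xi$ attain the supremum $\varphi_{\lambda+\xi,f}(z)$ within $\xi^2$. Using $z_\xi$ as a candidate at $\lambda$ and at $\lambda+2\xi$ gives
\[
\frac{\varphi_{\lambda+\xi,f}(z)-\varphi_{\lambda+2\xi,f}(z)}\xi-\xi\le d^p(z,z_\xi)\le\frac{\varphi_{\lambda,f}(z)-\varphi_{\lambda+\xi,f}(z)}\xi+\xi .
\]
So, as $\xi\downarrow0$, we have $d^p(z,z_\xi)\to c_{\lambda,f}(z)$ and $f(z_\xi)-\lambda d^p(z,z_\xi)\to\varphi_{\lambda,f}(z)$. To evaluate an inequality \emph{at the maximizer} for $(\lambda,f)$ will mean to evaluate it at $z_\xi$ and let $\xi\downarrow0$.

Finally, if $\bR(Q,f)<\infty$, there is $\lambda>\kappa_f$ with
\begin{equation}\label{eq:near}
\lambda+Q\varphi_{\lambda,f}\le\bR(Q,f)+2\ve\qquad\text{and}\qquad Qc_{\lambda,f}\le2 .
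\end{equation}
Indeed, choose $\mu>0$ with $\mu+Q\varphi_{\mu,f}\le\bR(Q,f)+\ve$, and put $\lambda:=\mu+\ve$. The first claim follows by monotonicity. For the second, \eqref{eq:tangent} and Proposition~\ref{prop:dual} give $\ve\,Qc_{\lambda,f}\le Q\varphi_{\mu,f}-Q\varphi_{\lambda,f}\le2\ve$.

\subsection{Proof of Lemma~\ref{lm:moment}}

We drop the index $f$. Let $E:=\{c_\lambda>B\}$, so that $P(E)\le A/B$. Off $E$ we have $c_{\lambda+\eta}\le c_\lambda=\min\{c_\lambda,B\}$. For (ii) it thus suffices to bound $P[c_{\lambda+\eta}\1_E]$.

In case (B), parts (i) and (iii) are trivial. Also $\eta c_{\lambda+\eta}\le M$ by \eqref{eq:tangent}, so $P[c_{\lambda+\eta}\1_E]\le AM/(\eta B)\le A$.

Consider case (U). Some $\mu>0$ satisfies $\mu+P\varphi_\mu\le2V$, so $P\varphi_{2V}\le2V$. By \eqref{eq:tangent},
\begin{equation}\label{eq:2V}
\varphi_\lambda\le\varphi_{2V}+2Vc_\lambda .
\end{equation}
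By Markov's inequality, each of the events $\{\varphi_{2V}>8V\}$, $\{c_\lambda>4A\}$ and $\{|Z|>4\sigma\}$ has probability at most $1/4$. Hence there is a point $z_1$ with $|z_1|\le4\sigma$ and $\varphi_\lambda(z_1)\le16AV$. Put $b(z):=|z|+4\sigma$. Then $d(z,z_1)\le b(z)$ and $\|b\|_s\le5K$. For any $z,z'$, writing $T=d(z,z')$ and $b=b(z)$, we get from \eqref{eq:growth}
\begin{equation}\label{eq:key}
f(z')-\lambda T^p\le16AV+\lambda\big[(T+b)^p-T^p\big]\le C_AV\big(1+bT^{p-1}+b^p\big).
\end{equation}

(i) Evaluate \eqref{eq:key} at the maximizer for $(\lambda,f)$. This gives $\varphi_\lambda\le X+Y$, where $X:=C_AV(1+b\,c_\lambda^{1-1/p})$ and $Y:=C_AVb^p$. Consequently,
\[
\varphi_\lambda\le X+\min\{\varphi_\lambda,Y\}\le X+(C_AV)^{1/p}\,b\,\varphi_\lambda^{1-1/p}.
\]
Since $1/r=1/s+(1-1/p)$, H\"older's inequality gives $\|bU^{1-1/p}\|_r\le\|b\|_s(PU)^{1-1/p}$ for $U\ge0$. Apply this to $U=c_\lambda$, whose mean is at most $A$, and to $U=\varphi_\lambda$, whose mean is at most $4AV$ by \eqref{eq:2V}. We obtain $\|\varphi_\lambda\|_r\le C_AKV$.

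(ii) and (iii) Evaluate \eqref{eq:key} at the maximizer for $(\lambda+\eta,f)$:
\[
\varphi_{\lambda+\eta}+\eta c_{\lambda+\eta}\le C_AV\big(1+b\,c_{\lambda+\eta}^{1-1/p}+b^p\big).
\]
Apply Young's inequality to the middle term, and note that $Vb^p\le\eta(Vb/\eta)^p$ because $\eta\le V$. With a new constant,
\[
\varphi_{\lambda+\eta}+\tfrac\eta2c_{\lambda+\eta}\le C_A\big[V+\eta(Vb/\eta)^p\big].
\]
This contains (iii). By H\"older's inequality, $P[b^p\1_E]\le\|b\|_s^p\,P(E)^{p\gamma}$. Therefore
\[
P[c_{\lambda+\eta}\1_E]\le C_A\Big[\frac V{\eta B}+\Big(\frac{KV}{\eta B^\gamma}\Big)^p\Big].
\]
Both terms in brackets are at most $1$ when $KVB^{-\gamma}\le\eta$. \qed

\subsection{Three auxiliary lemmas}

Transport costs are not continuous in the hypothesis. They can nevertheless be compared after a small change of price.

\begin{lemma}\label{lm:compare}
Let $\tau\ge1$, $\eta>0$, $\lambda>\kappa_f$ and $\|f-g\|_{(k)}\le2^{-p-3}\eta\tau^a$. Then $\lambda+\eta>\kappa_g$. Moreover, if $w(z)\le\tau$ and $c_{\lambda,f}(z)\le\tau$, then $c_{\lambda+\eta,g}(z)\le2\tau$.
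\end{lemma}
\begin{proof}
By \eqref{eq:w} and $\tau^aw^{1-a}\le\tau+w$,
\[
|f-g|(z')\le\tfrac\eta{16}\big(\tau+w(z)+d^p(z,z')\big).
\]
So $\varphi_{\lambda+\eta/16,g}$ is finite, which proves the first claim. Let $z^*$ and $z^{**}$ be the maximizers at $z$ for $(\lambda,f)$ and $(\lambda+\eta,g)$, with costs $c$ and $c'$. Then
\[
f(z^*)-\lambda c\ge f(z^{**})-\lambda c',\qquad g(z^{**})-(\lambda+\eta)c'\ge g(z^*)-(\lambda+\eta)c .
\]
Adding gives $\eta(c'-c)\le|f-g|(z^*)+|f-g|(z^{**})\le\frac\eta{16}(4\tau+c+c')$. Hence $15c'\le17c+4\tau\le21\tau$.
\end{proof}

\begin{lemma}\label{lm:nested}
Let $(E_\mu)$ be a nonincreasing family of Borel sets indexed by a real interval, and let $\xi\ge1$. With probability at least $1-e^{-\xi}$, we have $P(E_\mu)\le4P_n(E_\mu)+16\xi/n$ for all $\mu$.
\end{lemma}
\begin{proof}
For $i\ge0$ put $\pi_i:=2^{i+4}\xi/n$. If some $E_\mu$ have probability in $[\pi_i,2\pi_i)$, let $G_i$ be their intersection. It is the intersection of a monotone sequence of them, so $P(G_i)\ge\pi_i$. By the Chernoff bound, $P_n(G_i)<\pi_i/2$ has probability at most $e^{-n\pi_i/8}=e^{-2^{i+1}\xi}$. These probabilities sum to at most $e^{-\xi}$. Outside these events, $P(E_\mu)\ge\pi_0$ implies $P(E_\mu)\le4P_n(E_\mu)$.
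\end{proof}

\begin{lemma}\label{lm:chain}
Let $t\le n$, $A\ge1$, and $\Phi_A:=\{\varphi_{\lambda,f}:f\in\cF,\ \kappa_f<\lambda\le2V,\ Pc_{\lambda,f}\le A\}$. With probability at least $1-2e^{-t}$, we have $(P-P_n)\varphi\le C_A\ve$ for all $\varphi\in\Phi_A$.
\end{lemma}

Here and below, $J$ is the largest $j$ with $q_j\le1$, and $\cF_j\subseteq\cF$ is a $2e_j$-net for $\|\cdot\|_{(k)}$ with $|\cF_j|\le e^{nq_j}$. If $e_j=0$, then $\cF$ itself has at most that many elements.

\begin{proof}
\emph{Step 1: one nonnegative function.} For integrable $X\ge0$ and $q>0$, let
\[
[X]_q:=\inf\{PX'+\sqrt q\,\|X''\|_2:\ X\le X'+X'',\ X',X''\ge0\}.
\]
This functional is monotone and subadditive in $X$, and $[X]_{2q}\le\sqrt2[X]_q$. Splitting $X$ according to whether it exceeds $q^{\nu-1}\|X\|_{1/(1-\nu)}$ gives
\begin{equation}\label{eq:K}
[X]_q\le2q^\nu\|X\|_{1/(1-\nu)}\qquad(0\le\nu\le1/2).
\end{equation}
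For $Y\ge0$ and $u>0$, the event $(P-P_n)Y>u$ has probability at most $\exp(-nu^2/(2PY^2))$ \cite{Mau}. Take $X',X''$ within a factor $2$ of the infimum and put $Y:=\min\{X,X''\}$. Since $(P-P_n)X\le PX'+(P-P_n)Y$, we get
\begin{equation}\label{eq:one}
(P-P_n)X\le7[X]_q\quad\text{with probability at least }1-e^{-5nq}.
\end{equation}
(If $[X]_q=0$, then $X=0$ almost surely and \eqref{eq:one} is trivial.)

\emph{Step 2: approximation from below.} By Lemma~\ref{lm:moment}(i), every $\varphi\in\Phi_A$ has $\|\varphi\|_r\le S_1:=C_AS$. For $g\in\cF_j$ put $g^-:=(g-2e_jw^{1-a})_+$. Given $\varphi=\varphi_{\lambda,f}\in\Phi_A$, choose $g\in\cF_j$ within $2e_j$ of $f$. Then $0\le f-g^-\le4e_jw^{1-a}$. Evaluating at the maximizer for $(\lambda,f)$ and using \eqref{eq:w},
\[
0\le U_j:=\varphi_{\lambda,f}-\varphi_{\lambda,g^-}\le Ce_j(w+c_{\lambda,f})^{1-a}.
\]
Thus $\|U_j\|_{1/(1-a)}\le C_Ae_j$. Also $\|U_j\|_r\le S_1$, since $U_j\le\varphi$. By \eqref{eq:K}, $[U_j]_{q_j}\le C_Ax_j$. If $\gamma\le1/2$, then \eqref{eq:K} also gives $[U_j]_{q_j}\le C_Ay_j$. If $\gamma>1/2$, then by H\"older's inequality
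\[
[U_j]_{q_j}\le\sqrt{q_j}\,\|U_j\|_2\le\sqrt{q_j}\,\|U_j\|_{1/(1-a)}^\vartheta\|U_j\|_r^{1-\vartheta}\le C_Ax_j^\vartheta y_j^{1-\vartheta}.
\]

We now discretize the multiplier. For each $g\in\cF_j$, consider the functions $\varphi_{\mu,g^-}$ with $P\varphi_{\mu,g^-}^{\bar r}\le S_1^{\bar r}$. Divide $[0,S_1^{\bar r}]$ into $4^j$ equal intervals, group the functions by the interval containing this moment, and take the pointwise infimum of each nonempty group. Each infimum is the limit of a monotone sequence from its group, so its moment lies in the closure of the same interval. Let $\cG_j$ be the set of all these infima. Then $|\cG_j|\le4^je^{nq_j}\le e^{2nq_j}$.

Since $\varphi_{\lambda,g^-}\le\varphi$, the function $\varphi_{\lambda,g^-}$ belongs to some group. Let $\psi_j\in\cG_j$ be the infimum of that group. Then $0\le\psi_j\le\varphi_{\lambda,g^-}$ and
\[
P(\varphi_{\lambda,g^-}-\psi_j)^{\bar r}\le P\varphi_{\lambda,g^-}^{\bar r}-P\psi_j^{\bar r}\le4^{-j}S_1^{\bar r}.
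\]
So $\|\varphi_{\lambda,g^-}-\psi_j\|_{\bar r}\le2^{-j}S_1$. Using \eqref{eq:K} with $\nu=\bar\gamma$, we conclude that
\begin{equation}\label{eq:approx}
[\varphi-\psi_j]_{q_j}\le C_A\Big(\min\{x_j,x_j^\vartheta y_j^{1-\vartheta}\}+2^{-j/2}Sq_0^{\bar\gamma}\Big),\qquad[\varphi]_{q_0}\le C_ASq_0^{\bar\gamma}.
\end{equation}

\emph{Step 3: chaining.} Put $\psi_{-1}:=0$, $\chi_j:=\max_{i\le j}\psi_i$ and $X_j:=\chi_j-\chi_{j-1}$. Then $0\le X_j\le\varphi-\psi_{j-1}$. As $\varphi$ varies, $X_j$ ranges over at most $\prod_{i=0}^j|\cG_i|\le e^{4nq_j}$ functions. Apply \eqref{eq:one} with $q=q_j$ to all of them, for $0\le j\le J$. The total failure probability is at most $\sum_je^{-nq_j}\le2e^{-t}$. Since $\varphi\ge\chi_J\ge\psi_J$ and $q_J>1/2$,
\[
(P-P_n)(\varphi-\chi_J)\le P(\varphi-\psi_J)\le\sqrt2\,[\varphi-\psi_J]_{q_J}.
\]
Hence, for all $\varphi\in\Phi_A$,
\[
(P-P_n)\varphi\le7[\varphi]_{q_0}+7\sqrt2\sum_{j=0}^J[\varphi-\psi_j]_{q_j},
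\]
and \eqref{eq:approx} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

We show that the failure probability is at most $3e^{-t}$. Put
\[
\eta:=2^{p+4}\ve,\qquad A:=8+4(2^{p+1}+272).
\]
Since $\bR(P,f)\le V$, the claim is trivial unless $\ve/V$ is smaller than a constant depending on $p$. We may therefore assume that $\ve\le V/A$ and $2\ve+3\eta\le V$. As $S\ge V$, this forces $t\le n$.

\emph{Step 1: choice of scales.} We have $y_0\le\ve<S/2\le y_J$. Let $j_0$ be the least $j$ with $y_j\ge\ve$. Then $y_{j_0}\le2\ve$. For $j_0\le j\le J$, the $j$th summand in \eqref{eq:rate} is at least $\min\{x_j,y_j\}$ and less than $\ve\le y_j$. So $x_j<y_j$, the summand equals $x_j$, and
\begin{equation}\label{eq:sumx}
\sum_{j=j_0}^Jx_j\le\ve .
\end{equation}
From now on, $j$ ranges over $j_0,\dots,J$. Put $\tau_j:=1/q_j\ge1$, and let $i(j)$ be the least $i\ge j_0$ with $e_i\le\ve\tau_j^a$. By \eqref{eq:sumx}, $i(j)\le j$. We claim that
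\begin{equation}\label{eq:six}
\sum_j2^{i(j)-j}\le6 .
\end{equation}
The indices with $i(j)=j_0$ contribute at most $2$. If $i(j)=i>j_0$, then $x_{i-1}>\ve\,2^{(i-1-j)a}\ge\ve\,2^{i-1-j}$. So the indices with $i(j)=i$ contribute distinct powers of $2$, each less than $2x_{i-1}/\ve$, and their sum is at most $4x_{i-1}/\ve$. Now \eqref{eq:six} follows from \eqref{eq:sumx}.

\emph{Step 2: level sets of the cost.} For each $j$ and $g\in\cF_{i(j)}$, apply Lemma~\ref{lm:nested} with $\xi_j:=2nq_{i(j)}+j-j_0+1$ to the sets
\[
E^{j,g}_\mu:=\{w\le\tau_j,\ c_{\mu,g}>2\tau_j\},\qquad\mu>\kappa_g .
\]
The total failure probability is at most $\sum_je^{nq_{i(j)}-\xi_j}\le e^{-t}$. We work on the complementary event. By \eqref{eq:six},
\[
\sum_j\frac{\tau_j\xi_j}n\le12+\sum_j\frac{j-j_0+1}{2^j}\le16 .
\]

Fix $f\in\cF$. If $\bR(P_n,f)\ge V$, there is nothing to prove. Otherwise, choose $\lambda$ as in \eqref{eq:near} with $Q=P_n$. Then $P_nc_{\lambda,f}\le2$ and $\lambda+3\eta\le2V$. For each $j$, choose $g\in\cF_{i(j)}$ with $\|f-g\|_{(k)}\le2e_{i(j)}\le2^{-p-3}\eta\tau_j^a$. Apply Lemma~\ref{lm:compare} twice, to $(f,g,\lambda,\tau_j)$ and to $(g,f,\lambda+\eta,2\tau_j)$. This gives
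\[
\{w\le\tau_j,\ c_{\lambda+2\eta,f}>4\tau_j\}\subseteq E^{j,g}_{\lambda+\eta}\subseteq\{c_{\lambda,f}>\tau_j\}.
\]
Therefore
\[
P(c_{\lambda+2\eta,f}>4\tau_j)\le P(w>\tau_j)+4P_n(c_{\lambda,f}>\tau_j)+16\xi_j/n .
\]
Put $B:=8\tau_{j_0}$. The $\tau_j$ halve at each step and $\tau_J<2$. So, for every $u\ge0$,
\[
\sum_j\tau_j\1\{u>\tau_j\}\le2u,\qquad\min\{u,B\}\le8+4\sum_j\tau_j\1\{u>4\tau_j\}.
\]
Combining these inequalities,
\[
P\min\{c_{\lambda+2\eta,f},B\}\le8+4\big(2Pw+8P_nc_{\lambda,f}+256\big)\le A .
\]

\emph{Step 3: conclusion.} We have $SB^{-\gamma}\le y_{j_0}\le2\ve\le\eta\le V$. Also $q_{j_0}\le q_{j_0}^\gamma\le2\ve/S$, so $B\ge4V/\ve\ge4A$. Lemma~\ref{lm:moment}(ii), applied at $\lambda+2\eta$, gives $Pc_{\lambda+3\eta,f}\le A'$ for some $A'\ge1$ depending only on $p$. Thus $\varphi_{\lambda+3\eta,f}\in\Phi_{A'}$. On the event of Lemma~\ref{lm:chain},
\[
\bR(P,f)\le\lambda+3\eta+P\varphi_{\lambda+3\eta,f}\le\lambda+3\eta+P_n\varphi_{\lambda,f}+C\ve\le\bR(P_n,f)+C\ve ,
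\]
where we used $\varphi_{\lambda+3\eta,f}\le\varphi_{\lambda,f}$ and \eqref{eq:near}. Neither event depends on $f$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Now put $\eta:=(t/\delta)^{1/s}\ve$ in case (U), and $\eta:=\ve$ in case (B). The excess risk is at most $V$, so we may assume that $\eta\le V/2$. Then $q_0\le1$, and $\eta\ge Sq_0^{\bar\gamma}\ge Sq_0^\gamma\ge Vq_0$. We claim that, for each fixed $f\in\cF$,
\begin{equation}\label{eq:upper}
\bR(P_n,f)\le\bR(P,f)+C\eta\quad\text{with probability at least }1-2e^{-t}.
\end{equation}

Choose $\lambda\le2V$ as in \eqref{eq:near} with $Q=P$, and put $\varphi:=\varphi_{\lambda+\eta,f}\le\varphi_{\lambda,f}$. By Lemma~\ref{lm:moment}(i), $\|\varphi\|_{\bar r}\le CS$. In case (U), with probability at least $1-\delta/5=1-e^{-t}$, all sample points satisfy $|Z_i|\le\sigma(5n/\delta)^{1/s}$. On that event,
\[
\frac{V(|Z_i|+4\sigma)}\eta\le\frac{CS(n/\delta)^{1/s}}{(t/\delta)^{1/s}Sq_0^\gamma}=Cq_0^{-1/p},
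\]
so Lemma~\ref{lm:moment}(iii) gives $\varphi(Z_i)\le h:=C\eta/q_0$ for all $i$. In case (B) this bound always holds, since $\varphi\le V$. The truncation $Y:=\min\{\varphi,h\}$ satisfies
\[
q_0PY^2\le q_0h^{2-\bar r}\|\varphi\|_{\bar r}^{\bar r}\le C\eta^{2-\bar r}(Sq_0^{\bar\gamma})^{\bar r}\le C\eta^2 .
\]
By Bernstein's inequality, $(P_n-P)Y\le\sqrt{2q_0PY^2}+hq_0\le C\eta$ with probability at least $1-e^{-t}$. On both events,
\[
\bR(P_n,f)\le\lambda+\eta+P_nY\le\lambda+P\varphi_{\lambda,f}+C\eta ,
\]
which proves \eqref{eq:upper}.

Apply \eqref{eq:upper} to an $f$ with $\bR(P,f)\le R^*_{1,p}(P,\cF)+\ve$, and intersect with the event of Theorem~\ref{thm:gen}. With probability at least $1-5e^{-t}=1-\delta$,
\[
\bR(P,\wh f)\le\bR(P_n,\wh f)+C\ve\le\bR(P_n,f)+C\ve\le R^*_{1,p}(P,\cF)+C\eta .
\]

Finally, let $k=p/2$, so that $a=1/2$. If $u<e_j$, then $\log\cN(\cF,\|\cdot\|_{(k)},u)>nq_j$. Hence
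\[
\sqrt n\sum_jx_j=\int_0^\infty\sum_{j:\,e_j>u}\sqrt{nq_j}\,\mathrm du\le4\comp_{p/2}(\cF).
\]
This gives \eqref{eq:main} and \eqref{eq:bounded}. \qed

\subsection{Proof of Corollary~\ref{co:finite}}

If $\bR(P_n,f)<\infty$, then \eqref{eq:growth} with $z_1=Z_1$ shows that $\bR(P,f)<\infty$. Apply Theorem~\ref{thm:gen} to each singleton $\{f\}$ of finite risk, with $V=\bR(P,f)$ and confidence parameter $\delta/|\cF|$. All $e_j$ vanish. So, with probability at least $1-\delta$, we have $\bR(P_n,f)\ge(1-C\zeta)\bR(P,f)$ for all $f\in\cF$, including those of infinite risk. Applying \eqref{eq:upper} to the singleton of a minimizer $f^*$ gives $\bR(P_n,f^*)\le(1+C\zeta)\bR(P,f^*)$ with probability at least $1-\delta$. The two bounds give the claim when $C\zeta\le1/2$. \qed

\subsection{Proof of Corollary~\ref{co:nn}}

Take $k=p$, so that $a=0$. The assumptions give $V\le C'$ and $\|f_\theta-f_{\theta'}\|_{(p)}\le C'\|\theta-\theta'\|$. For $u\le1$, the unit ball has a $u$-net of size at most $(3/u)^N$. Hence $e_j\le C'e^{-nq_j/N}$.

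If $\gamma>1/2$, then $\vartheta>0$ and the $j$th summand in \eqref{eq:rate} is at most $C'e^{-\vartheta nq_j/N}\sqrt{q_j}$. These sum to at most $C'\sqrt{N/n}$. If $\gamma\le1/2$, bound the summands with $nq_j\le N\log n$ by $y_j$, and the others by $x_j=e_j$. The two sums are at most $C'(N\log n/n)^\gamma$ and $C'/n$. Now apply Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{co:poly}}

We have $e_j\le D(nq_j)^{-1/\alpha}$. Up to constants, we must sum $\min\{x,x^\vartheta y^{1-\vartheta}\}$ over the values $q=q_j\in[1/n,1]$, where $x=n^{-1/\alpha}q^{a-1/\alpha}$ and $y=q^\gamma$. Let $\beta_3$ be the third number in \eqref{eq:beta}. The first term of \eqref{eq:rate} is $O(n^{-\beta})$, since $\beta\le\bar\gamma$.

\begin{itemize}
\item If $a>1/\alpha$, then $\sum x=O(n^{-1/\alpha})$.
\item If $a=1/\alpha$, then $\sum x=O(n^{-1/\alpha}\log(2n))$. This is $O(n^{-\gamma})$ when $\gamma<a$. Otherwise $\beta_3=1/\alpha$.
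\item If $a<1/\alpha$ and $\gamma\le a$, then $\sum x=O(n^{-a})=O(n^{-\gamma})$.
\item If $a<1/\alpha$ and $\gamma>a$, then $x=y=n^{-\beta_3}$ at $q_*:=n^{-1/(1+\alpha(\gamma-a))}$. The sum of $x$ over $q\ge q_*$ is $O(n^{-\beta_3})$. On $[1/n,q_*]$, the quantity $x^\vartheta y^{1-\vartheta}$ is a multiple of a fixed power of $q$, with end values $n^{-\bar\gamma}$ and $n^{-\beta_3}$. Its sum is at most a constant times the larger end value, unless $\beta_3=\bar\gamma$. In that case $\beta_3=1/2$, because $\beta_3<\gamma$, and we lose a factor $\log(2n)$.
\end{itemize}
Theorem~\ref{thm:main} completes the proof. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:two}}

Let $q:=1/(2n)$, $T:=q^{-1/p}$ and $0<\ell\le T$. Define
\[
P_0:=\tfrac12\delta_{-1}+\tfrac12\delta_0,\qquad P_1:=\tfrac12\delta_{-1}+(\tfrac12-q)\delta_0+q\delta_\ell .
\]
Put $\lambda_0:=1$, $\lambda_1:=(1+\ell/T)^p\le2^p$ and $\bar\lambda:=(\lambda_0+\lambda_1)/2$. With $g(z):=(\ell+T)^p\1\{z=\ell+T\}$, let
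\[
f_0:=g+\tfrac12(2^p-\bar\lambda),\qquad f_1:=g+2^p\1\{z=-2\}.
\]
These functions are nonnegative and upper semicontinuous, with $\|f_0-f_1\|_\infty\le2^p$ and $f_1(z)\le|z|^p$.

On the support of $P_i$, we have $\varphi_{\lambda_i,g}=0$ and $\varphi_{\lambda_i,f_1}=(2^p-\lambda_i)\1\{z=-1\}$. Proposition~\ref{prop:dual} therefore gives the upper bounds in
\[
R_{1,p}(P_i,f_0)=\lambda_i+\tfrac12(2^p-\bar\lambda),\qquad R_{1,p}(P_i,f_1)=\lambda_i+\tfrac12(2^p-\lambda_i).
\]
To see that they are attained, note that the adversary can spend any budget up to $1$ on moving mass to $\ell+T$, gaining $\lambda_i$ per unit of cost. The mass comes from $0$ under $P_0$, and from $\ell$ under $P_1$, where $qT^p=1$. For $f_0$, spend the whole budget in this way. For $f_1$, spend half of it in this way, and use the other half to move the atom at $-1$ to $-2$.

All four risks are at most $2^{p+1}$. Under $P_i$, the hypothesis $f_i$ is better than the other one by $(\lambda_1-\lambda_0)/4\ge\ell/(4T)$. The laws of the sample under $P_0$ and $P_1$ are within $nq=1/2$ in total variation. So, under one of them, the rule selects the worse hypothesis with probability at least $1/4$.

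Finally, take $\ell:=\min\{T,\sigma n^{1/s}\}$. For $s<\infty$ we have $\E_{P_i}|Z|^s\le\frac12+q\ell^s\le\sigma^s$, and for $s=\infty$ we have $|Z|\le\sigma$. Moreover, $\ell/T\ge\frac12\min\{1,\sigma n^{-(1/p-1/s)}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The construction.} Let $0<q\le1/2$, let $N\ge1$ be an integer, and put $\ell:=q^{-1/s}$ and $T:=q^{-1/p}$. Let $0<h\le q^{\gamma-1}=\ell T^{p-1}$. Take $\cZ=\Reals^{2N}$ and $z_0=0$, with orthonormal basis $v_{i,b}$, where $1\le i\le N$ and $b\in\{\pm1\}$. For $\theta\in\{\pm1\}^N$, define
\[
f_\theta\big((\ell+T)v_{i,b}\big):=T^p+h\1\{\theta_i=b\},
\]
and $f_\theta:=0$ elsewhere. Then $f_\theta\le(\ell+T)^p$.

Let $P$ have mass $1-q$ at $0$ and masses $m_{i,b}$, summing to $q$, at the points $\ell v_{i,b}$. Assumption~\ref{as:P} holds with $\sigma=1$. The point $(\ell+T)v_{i,b}$ is at distance $T$ from $\ell v_{i,b}$, and at distance at least $\ell+T$ from every other atom. So $\varphi_{1,f_\theta}(0)=0$ and $\varphi_{1,f_\theta}(\ell v_{i,b})=h\1\{\theta_i=b\}$. Hence
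\[
R_{1,p}(P,f_\theta)=1+h\sum_{i=1}^Nm_{i,\theta_i}\le2 .
\]
Indeed, Proposition~\ref{prop:dual} gives the upper bound, and it is attained by moving each $\ell v_{i,b}$ to $(\ell+T)v_{i,b}$, at total cost $qT^p=1$.

The class has $2^N$ elements, and its diameter in $\|\cdot\|_{(k)}$ is at most $h(2/T)^k\le2^phq^{k/p}$. So \eqref{eq:poly} holds with $D=2^p$ provided that
\begin{equation}\label{eq:ent}
N\,(hq^{k/p})^\alpha\le1 .
\end{equation}

\emph{Assouad's argument.} Put $\xi:=\frac14\min\{1,\sqrt{N/(nq)}\}$. For $\omega\in\{\pm1\}^N$, let $P_\omega$ have masses $m_{i,b}:=\frac q{2N}(1-\xi b\omega_i)$. Under $P_\omega$, the excess risk of $f_\theta$ is $hq\xi F$, where $F$ is the fraction of coordinates with $\theta_i\ne\omega_i$. If $\omega$ and $\omega'$ differ in one coordinate, then
\[
\mathrm{KL}(P_\omega^{\otimes n}\|P_{\omega'}^{\otimes n})=\frac{nq\xi}N\log\frac{1+\xi}{1-\xi}\le\frac{3nq\xi^2}N\le\frac3{16}.
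\]
By Pinsker's inequality, the total variation distance is below $1/2$. For uniformly random $\omega$, any rule therefore errs in each coordinate with probability at least $1/4$. So $\E F\ge1/4$ for some $\omega$. As $F\le1$, we then have $F\ge1/8$ with probability at least $1/8$, and on this event the excess risk is at least $hq\xi/8$.

\emph{Choice of parameters.} We obtain each of the three exponents in \eqref{eq:beta}.
\begin{itemize}
\item The choice $q=1/2$, $N=1$, $h=1$ satisfies \eqref{eq:ent} and gives $n^{-1/2}/64$.
\item The choice $q=1/2$, $N=n$, $h=n^{-1/\alpha}$ satisfies \eqref{eq:ent} and gives $n^{-1/\alpha}/64$.
\item If $\gamma\le a$, then $\beta_3=\gamma$, and Theorem~\ref{thm:two} with $\sigma=1$ applies. Its class satisfies \eqref{eq:poly} with $D=2^p$.
\item If $\gamma>a=1/2$, then $1/\beta_3=\frac1{2\gamma}\cdot2+(1-\frac1{2\gamma})\alpha$. So $\beta_3$ lies between $1/2$ and $1/\alpha$, and the first two choices suffice.
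\item If $\gamma>a$ and $a<1/2$, then $k/p=1-a$. Take $q=\frac12n^{-1/(1+\alpha(\gamma-a))}$, $N=\lfloor2nq\rfloor\ge\max\{1,nq\}$ and $h=q^{\gamma-1}$. The left side of \eqref{eq:ent} is at most $2nq^{1+\alpha(\gamma-a)}\le1$. The excess risk is at least $q^\gamma/32\ge n^{-\beta_3}/64$.
\end{itemize}
Using the choice that attains the minimum in \eqref{eq:beta} proves the theorem. \qed

\end{document}
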